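# When Does Transfer Learning with the GloVe Objective Move a Word?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-trained word embeddings can be adapted to a small corpus by minimizing the GloVe loss with a penalty on the sum of the word and context vectors. Guarantees for this strategy exist only for a simpler model in which the two vectors are equal. We ask how much text the untied objective needs before it changes any embedding. For $d$ words in dimension $r$, with $\log d\ll r\ll d$ and uniformly sampled pairs of distinct words, we find a sharp threshold at $dr$ observed entries. Below it, the estimator returns the pre-trained embeddings for all counts and all penalty weights. This follows from a deterministic completion theorem, whose graph condition is optimal up to additive constants. We also show that rare words stay fixed at every local minimum, and we give an exact formula for the effective loss on short texts.

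## 1. Introduction

A single article contains too little text to train word embeddings, but it may contain enough to correct a few of them. Xu et al. (2021) formalize this idea by assuming that the target (*gold*) embeddings differ from the source (*proxy*) embeddings in only $s$ rows. They add a group-sparse penalty to a symmetric factorization $UU^T$. Under a compatibility condition, they obtain an error bound in which the gold sample size depends only logarithmically on the vocabulary size.

Their experiments on text use a different objective. GloVe (Pennington et al., 2014) fits a product $UV^T$ and reports $U+V$ as the embedding, so they place the penalty on $U+V$. The Mittens estimator (Dingwall & Potts, 2018) does the same with a squared penalty. In both cases, $U-V$ is unpenalized, helps to fit the data, and is then discarded. This raises a basic question: *how much gold data is needed before the objective moves any word at all?*

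We answer it in terms of the graph of co-occurring words. Suppose that no word co-occurs with itself and that the graph has no complete bipartite subgraph on $r+1$ vertices. We prove that almost every $d\times r$ matrix is then the sum $U+V$ of an exact fit, whatever the counts are. The penalized estimator therefore ignores the data. For regular graphs without four-cycles, this happens up to degree $r-1$ and stops by degree $r+3$. For uniform sampling, the threshold is $(1+o(1))dr$ entries.

The difficulty lies in reaching degree $r$. Fitting one word at a time costs two equations per neighbor and stalls at degree $r/2$. Counting parameters suggests $r$, but does not show that the quadratic equations have real solutions. We place the rows of $U-V$ on widely separated scales, so that the two equations of an edge are charged to different endpoints. We then show that the limiting system has a nonsingular solution, using orthogonal representations of graphs.

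Two further results address features of real text. First, rare words stay fixed at every *local* minimum, however dense the rest of the graph is. Second, on short texts we compute the effective loss exactly and find it to be one-sided: enlarging the Gram matrix of the embeddings never increases it.

**Related work.** The extended version of Xu et al. (2021) adds guarantees for local minima, again for the symmetric factorization. Our results do not contradict those theorems. They show that the GloVe variant behaves differently in the low-data regime for which it was proposed.

The closest work on identifiability is by Carrington et al. (2019). They study the invariance $(U,V)\mapsto(UA,VA^{-T})$, which has $r^2$ parameters, and comment on its effect on $U+V$. The ambiguity we find covers all $dr$ coordinates of $U+V$. Chanpuriya et al. (2020) show that untied factors can reproduce the adjacency pattern of any bounded-degree graph in low dimension. There, neither the real entries nor the sum of the factors is prescribed.

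Our tools come from rigidity theory. Jacobian rank arguments for matrix completion appear in Singer & Cucuringu (2010), and the linear half of our system is the hyperconnectivity system of Kalai (1985). We use the theorem of Lovász, Saks & Schrijver (1989) on orthogonal representations, and adapt their sequential construction and irreducibility argument; see also Gortler & Theran (2023). We know of no earlier completion theorem with a prescribed sum of factors.

## 2. Problem Formulation

We first describe the objective, and then define what it returns.

**Notation.** We write $[d]=\{1,\dots,d\}$. For a matrix $U$, $U_i$ is its $i$th row and $U_S$ is the submatrix with rows in $S$. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $\preceq$ is the positive semidefinite order. Vectors in $\mathbb R^n$ are in *general position* if any $n$ or fewer of them are linearly independent.

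**Transfer objective.** Let $P\in\mathbb R^{d\times r}$ hold the pre-trained embeddings, and let $X_{ij}\ge0$ be real-valued gold co-occurrence counts. A pair $(i,j)$ is *observed* if $X_{ij}>0$, in which case $Y_{ij}=\log X_{ij}$. The parameters are $\theta=(U,V,b,c)$, with $U,V\in\mathbb R^{d\times r}$ and $b,c\in\mathbb R^d$. Set

$$M_{ij}=\langle U_i,V_j\rangle+b_i+c_j,\qquad \mathcal L(\theta)=\sum_{(i,j)\text{ observed}}f(X_{ij})(M_{ij}-Y_{ij})^2,$$

where $f$ is any positive weight function. We study

$$\min_\theta\ \mathcal L(\theta)+\lambda\sum_{i\in[d]}\|U_i+V_i-P_i\|^q,\qquad\lambda>0. \tag{1}$$

The case $q=1$ is objective (5) of Xu et al. (2021), and $q=2$ is Mittens. All our results hold for both.

We write $W=U+V$ for the embedding and $D=(U-V)/2$. Then

$$UV^T=\tfrac14WW^T-DD^T+\tfrac12(DW^T-WD^T). \tag{2}$$

**Co-occurrence graph.** The graph $G$ joins distinct words $i$ and $j$ if $(i,j)$ or $(j,i)$ is observed. Word $i$ is *looped* if $(i,i)$ is observed, that is, if it occurs within a window of itself.

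**Outputs.** The infimum in (1) need not be attained, because $D$ may diverge. For $S\subseteq[d]$, let $\mathcal L_S$ be the part of the loss with $i,j\in S$. Define the *effective loss*

$$F_S(W_S)=\lim_{\eta\downarrow0}\ \inf\{\mathcal L_S(\theta):\|U_S+V_S-W_S\|_F\le\eta\},\qquad F=F_{[d]}.$$

**Definition 1.** *An output is a minimizer of $F(W)+\lambda\sum_i\|W_i-P_i\|^q$.*

The function $F$ is nonnegative and lower semicontinuous, so outputs exist. We have $F(U+V)\le\mathcal L(\theta)$, and each value $F(W)$ is a limit of losses along a sequence with $U+V\to W$. Hence the outputs are exactly the limit points of $U+V$ along minimizing sequences of (1). They include the embedding of every global minimizer.

**Definition 2.** *A graph $G$ is blind if $P$ is the only output, for every $P$, every $\lambda>0$, and all counts that have graph $G$ and no looped word.*

## 3. Rare Words

We begin with words that have few neighbors. Here we need neither global optimality nor any assumption on the rest of the graph.

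**Theorem 1.** *Suppose that word $j$ is not looped, that it has at most $(r+1)/2$ neighbors, and that the pre-trained vectors of these neighbors are affinely independent. Then every local minimizer of (1) has $W_j=P_j$ and fits every observed pair involving $j$ exactly.*

The independence assumption holds for almost every $P$. The proof, in Appendix A, moves $D_j$ in a direction that leaves the objective constant. The optimality conditions of the neighbors must survive this motion, which forces the residuals to vanish.

## 4. A Sharp Threshold for Transfer

We now state a condition under which a whole set of words drops out of the objective. We then prove a converse and apply both results to uniform sampling.

### 4.1. Biclique Condition

For $T\subseteq[d]$, let $\beta(T)$ be the largest number of vertices in a complete bipartite subgraph of $G$ contained in $T$. Both sides must be nonempty, and the subgraph need not be induced. Set $\beta(T)=0$ if $T$ spans no edge. Let $k(T)$ be the largest number of neighbors outside $T$ that any word of $T$ has.

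**Definition 3.** *The set $T$ satisfies the biclique condition if it has no looped word and*

$$\beta(T)+2k(T)\le r.$$

Words outside $T$ may be looped and may have any degree.

### 4.2. Main Result

**Theorem 2.** *Let $T$ satisfy the biclique condition, and let $K=[d]\setminus T$.*

*(a) For all $(W_T,U_K,V_K)$ outside the zero set of a nonzero polynomial, the following holds. For all biases and all values of the observed counts, there exist $U_T,V_T$ with $U_T+V_T=W_T$ that exactly fit every observed pair meeting $T$.*

*(b) We have $F(W)=F_K(W_K)$ for every $W$. Thus, for every $P$ and $\lambda$, all outputs satisfy $W_T=P_T$, and the set of outputs does not depend on the counts of pairs meeting $T$.*

The proof is in Appendix B. Taking $T=[d]$ shows that **every graph without a complete bipartite subgraph on $r+1$ vertices is blind**. For almost every $P$, part (a) also shows that (1) then attains the value zero.

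Part (b) can be applied repeatedly. In particular, we may delete any unlooped word that has at most $r/2$ remaining neighbors, and continue until no such word is left. Only the surviving words can move.

This can discard very informative data. Suppose that $s\le r/2$ words change meaning, and that we observe exactly the pairs formed by a changed word and an unchanged word. In the noiseless symmetric model, each new vector can be found by linear regression, provided the unchanged vectors span $\mathbb R^r$. Yet we may delete the unchanged words and then the changed ones, so (1) returns $P$.

### 4.3. Converse

For an ordering of the words, let $\deg^-(i)$ count the neighbors that precede $i$. Define

$$h(G)=\max_{\text{orderings}}\ \sum_{i\in[d]}\min\{r,\deg^-(i)\}.$$

**Theorem 3.** *Suppose that no word is looped, that both orientations of each edge are observed, and that $2h(G)>d(r+2)$. This inequality holds whenever $r\ge9$ and $G$ has minimum degree at least $r+3$.*

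*(a) For almost every $(P,U^*,V^*)$, if $Y_{ij}=\langle U^*_i,V^*_j\rangle$, then $P$ is not an output for any sufficiently small $\lambda$. In particular, $G$ is not blind.*

*(b) Let the rows of $P$ be in general position. For almost every $U^*$, if $Y_{ij}=\langle U^*_i,U^*_j\rangle$, then no global minimizer has $W=P$ for any sufficiently small $\lambda$.*

Part (b) treats symmetric counts. It concerns attained minimizers, while part (a) also covers divergent minimizing sequences. Both parts use generic targets. The next result shows that the biclique size in Theorem 2(a) is nearly optimal even when a single word changes.

**Theorem 4.** *Suppose that word 1 belongs to a set of $r+3$ words in which all ordered pairs of distinct words are observed, and that any $r+1$ of their pre-trained vectors are affinely independent. Obtain $U^*$ from $P/2$ by adding any $\delta\ne0$ to row 1, and let $Y_{ij}=\langle U_i^*,U_j^*\rangle$. Then no global minimizer has $W=P$ for any sufficiently small $\lambda$.*

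Both theorems are proved in Appendix C.

### 4.4. Application to Uniform Sampling

Suppose that each unordered pair of distinct words is observed, in both orientations, independently with probability $p$. The expected number of gold entries is $n_g=d(d-1)p$.

**Corollary 1.** *Fix $\epsilon\in(0,1)$, and let $d\to\infty$ with $\log d=o(r)$ and $r=o(d)$. With probability tending to one:*

- *if $n_g\le(1-\epsilon)dr$, then $G$ is blind, and for almost every $P$ and all counts, (1) attains zero at $W=P$;*
- *if $n_g\ge(1+\epsilon)dr$, then both conclusions of Theorem 3 hold.*

The proof is in Appendix D. Table 1 collects the thresholds given by Theorems 2 and 3.

*Table 1. Thresholds for blindness, for $r\ge9$.*

| Co-occurrence graph | Blind | Not blind |
|---|---|---|
| Complete, on $m$ words | $m\le r$ | $m\ge r+4$ |
| $k$-regular, no four-cycle | $k\le r-1$ | $k\ge r+3$ |
| Complete bipartite $K_{k,N}$, $N$ large | $2k\le r$ | $2k\ge r+3$ |
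| Uniformly sampled, as in Corollary 1 | $n_g\le(1-\epsilon)dr$ | $n_g\ge(1+\epsilon)dr$ |

The data can identify the changed words well below this threshold. Take the noiseless symmetric model, with generic changes to a fixed set of at most $d/2$ words. If $n_g\ge3d\log d$, then with high probability every word has an unchanged neighbor. The changed words are then exactly those whose observed entries all differ from the source entries. Objective (1) needs a factor of order $r/\log d$ more data before it flags any word.

## 5. Short Texts

Theorem 2 cannot remove looped words. When at most $r$ words survive the deletions, the following formula describes the estimator completely.

**Theorem 5.** *Suppose that the counts are symmetric and $|S|\le r$. Then $F_S(W_S)=\Psi(W_SW_S^T)$, where*

$$\Psi(\Gamma)=\inf_{B\preceq\Gamma/4,\ a\in\mathbb R^S}\ \sum_{\substack{i,j\in S\\ (i,j)\text{ observed}}}f(X_{ij})\,(B_{ij}+a_i+a_j-Y_{ij})^2.$$

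*The function $\Psi$ is convex, and $\Psi(\Gamma')\le\Psi(\Gamma)$ whenever $\Gamma'\succeq\Gamma$.*

The proof is in Appendix E. For two looped words that co-occur, the formula becomes

$$F_{\{1,2\}}=C\left(\log\frac{X_{11}X_{22}}{X_{12}^2}-\frac14\|W_1-W_2\|^2\right)_+^2, \tag{3}$$

where $C^{-1}=1/f(X_{11})+1/f(X_{22})+2/f(X_{12})$. The data can push these words apart. They cannot pull them together, however often the words co-occur.

**The Wikipedia setup.** Xu et al. (2021) use $r=100$ and a symmetric window of length 5. A word that occurs at most five times then has at most 50 neighbors. If it is not looped, no output moves it, by Theorem 2. Under the independence assumption of Theorem 1, no local minimizer moves it either. If at most 100 other words remain, Theorem 5 gives the entire effective loss.

We have not rerun those experiments. Our results allow frequent or looped words to move. They also say nothing about iterates of an optimizer that has not reached a minimum, and the exact fits in Theorem 2 may have very large $D$. They do imply that any movement of a rare, unlooped word comes from the optimization procedure and disappears along every minimizing sequence.

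## 6. Conclusion

Penalizing only the sum of the word and context vectors leaves $dr$ free parameters. Under uniform sampling, these absorb almost exactly $dr$ observations before the embeddings respond. Guarantees with a logarithmic gold sample size would therefore require some control of $U-V$ in this setting, such as tying the factors or penalizing their difference.

Our blindness result holds for every sparsity level $s$. The matching converse under uniform sampling uses generic targets, and we leave open whether a single changed word is detected at the same sharp threshold.

## A. Proof of Theorem 1

Let $\omega_{il}=2f(X_{il})(M_{il}-Y_{il})$ for observed pairs, and $\omega_{il}=0$ otherwise. At a local minimizer, every word $i$ satisfies

$$\sum_l\omega_{il}V_l=\sum_l\omega_{li}U_l=-\lambda g_i,\qquad\sum_l\omega_{il}=0, \tag{4}$$

where $g_i$ is a subgradient of $\|\cdot\|^q$ at $W_i-P_i$. The first equality comes from varying $D_i$, the second from varying $V_i$, and the last from varying $b_i$.

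Consider the following equations in $(v,b',c')\in\mathbb R^{r+2}$:

$$\langle v,V_i\rangle+b'=0,\qquad-\langle v,U_i\rangle+c'=0\qquad\text{for all neighbors $i$ of $j$.}$$

There are at most $r+1$ equations, so there is a solution with $v\ne0$. Indeed, if $j$ has a neighbor, then $v=0$ forces $b'=c'=0$.

Add $t(v,-v,b',c')$ to $(U_j,V_j,b_j,c_j)$. Since $j$ is not looped, this changes neither $W$ nor any observed entry of $M$. For small $t$, the new point is therefore also a local minimizer, with the same $\omega$.

Apply (4) to a neighbor $i$ before and after the motion. The two vector sums change by $-t\omega_{ij}v$ and $t\omega_{ji}v$, so $\omega_{ij}=-\omega_{ji}$. If $W_i\ne P_i$, then $g_i$ is unique and neither sum can change, so $\omega_{ij}=\omega_{ji}=0$.

Now (4) at $j$ gives

$$0=\sum_i\omega_{ji}V_i-\sum_i\omega_{ij}U_i=\sum_i\omega_{ji}W_i=\sum_i\omega_{ji}P_i,\qquad\sum_i\omega_{ji}=0.$$

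By affine independence, all $\omega_{ji}$ vanish, and hence so do all $\omega_{ij}$. Then $g_j=0$, which implies $W_j=P_j$. ∎

## B. Proof of Theorem 2

Label $T=[m]$. Form a graph $H$ from the subgraph on $T$ by adding two copies of each $l\in K$, each joined to the neighbors of $l$ in $T$. A *configuration* $x$ assigns a vector in $\mathbb R^r$ to each vertex of $H$. Call it *regular* if, for every $i\in T$, the vectors at the neighbors of $i$ are linearly independent.

**Lemma 1.** *There is a regular configuration in which adjacent vertices have orthogonal vectors.*

*Proof.* Write $\beta=\beta(T)$ and $k=k(T)$. Choose orthogonal subspaces of $\mathbb R^r$ with dimensions $\beta$ and $2k$. Put the copies of $K$ in general position in the second subspace. If $\beta=0$, assign zero to all of $T$.

Otherwise, the complement of the subgraph on $T$ is $(m-\beta)$-connected. Indeed, a set of more than $\beta$ vertices that is disconnected in the complement would span a complete bipartite subgraph of $G$. Lemma 3 in Appendix F thus gives vectors for $T$ that are in general position in the first subspace and orthogonal along edges.

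Each $i\in T$ has at most $\beta$ neighbors in $T$ and at most $2k$ among the copies. The configuration is therefore regular. ∎

The next lemma is the key step. Starting from a generic configuration, we can visit the words in order and make each one orthogonal to its current neighbors, without ever losing regularity.

**Lemma 2.** *For every $x^0$ outside the zero set of a nonzero polynomial, there are regular configurations $x^1,\dots,x^m$ such that $x^t$ agrees with $x^{t-1}$ away from vertex $t$, and $x^t_t\perp x^t_u$ for every neighbor $u$ of $t$.*

*Proof.* In this proof, "open" refers to the relative Zariski topology. For a matrix $A$ with $r$ columns, define

$$\Pi(A)=\det(AA^T)I-A^T\operatorname{adj}(AA^T)A,$$

with $\Pi(A)=I$ if $A$ has no rows. This is polynomial in $A$, and $A\Pi(A)=0$. If the rows of $A$ are independent, it is a positive multiple of the projection onto their orthogonal complement.

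For $0\le t\le m$, let $\mathcal S_t$ be the set of regular configurations that are orthogonal along every edge meeting $[t]$. These sets are nonempty by Lemma 1.

For $1\le t\le m$, let $\mathcal R_t$ be the set of configurations on $H-t$ with two properties:

- they are orthogonal along every edge of $H-t$ meeting $[t-1]$;
- for each $i\in T$, including $i=t$, the neighbors of $i$ other than $t$ have independent vectors.

The map $\pi_t$ that forgets vertex $t$ sends both $\mathcal S_{t-1}$ and $\mathcal S_t$ into $\mathcal R_t$.

*Step 1: any two nonempty open subsets of $\mathcal R_t$ intersect.* Take a free vector $g_u$ for each vertex of $H-t$. Set $y_u=g_u$ for $u\notin[t-1]$. For $i=1,\dots,t-1$ in order, set $y_i=\Pi(A_i)g_i$, where $A_i$ lists the vectors already assigned to neighbors of $i$.

This defines a polynomial map $y=\phi(g)$ whose values satisfy the first property. Its image contains $\mathcal R_t$, as we see by taking $g_i=y_i/\det(A_iA_i^T)$. Let $\rho$ be the product of the Gram determinants in the second property. Then

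$$\mathcal R_t=\phi(\{g:\rho(\phi(g))\ne0\}).$$

Suppose that neither of two polynomials $p_1,p_2$ vanishes identically on $\mathcal R_t$. Then $(p_1\rho)\circ\phi$ and $(p_2\rho)\circ\phi$ are nonzero polynomials, and so is their product. Hence $p_1p_2$ is nonzero somewhere on $\mathcal R_t$.

*Step 2: for $u\in\{t-1,t\}$, the map $\pi_t:\mathcal S_u\to\mathcal R_t$ is open.* Given $y\in\mathcal R_t$, let $A(y)$ list the vectors to which $\mathcal S_u$ requires vertex $t$ to be orthogonal. They are independent. The points of $\mathcal S_u$ above $y$ are thus the regular configurations of the form $(y,\Pi(A(y))g)$, with $g\in\mathbb R^r$.

Let $\rho'$ be the product of the Gram determinants that define regularity. For a polynomial $p_1$, the point $y$ lies in $\pi_t(\mathcal S_u\cap\{p_1\ne0\})$ exactly when

$$g\mapsto(p_1\rho')\big(y,\Pi(A(y))g\big)$$

has a nonzero coefficient. These coefficients are polynomials in $y$, so this is an open condition.

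*Step 3: backward induction.* Set $\mathcal O_m=\mathcal S_m$ and

$$\mathcal O_{t-1}=\{x\in\mathcal S_{t-1}:\pi_t(x)\in\pi_t(\mathcal O_t)\}.$$

Suppose that $\mathcal O_t$ is nonempty and open. By Step 2, so are $\pi_t(\mathcal O_t)$ and $\pi_t(\mathcal S_{t-1})$. By Step 1, they intersect. Hence $\mathcal O_{t-1}$ is nonempty and open.

Since $\mathcal S_0$ is open in the space of all configurations, $\mathcal O_0$ contains the complement of the zero set of a nonzero polynomial. From any $x^0\in\mathcal O_0$, we can successively choose $x^t\in\mathcal O_t$ with $\pi_t(x^t)=\pi_t(x^{t-1})$. ∎

*Proof of Theorem 2(a).* Let $x^0$ assign $W_i$ to each $i\in T$, and $U_l,V_l$ to the two copies of each $l\in K$. Assume that Lemma 2 applies to $x^0$, and set $z_i^*=x_i^i$. For $i\in T$, consider the list

$$\mathcal N_i=(z_j^*)_{j<i},\quad(W_j)_{j>i},\quad(U_l,V_l)_l,$$

where $j\in T$ and $l\in K$ range over neighbors of $i$. These are the vectors at the neighbors of $i$ in $x^i$. They are therefore independent and orthogonal to $z_i^*$.

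We must solve for $D_T$. If only one orientation of an edge is observed, give the other an arbitrary target. By (2), exact fitting is equivalent to prescribing the values of

$$\langle D_i,U_l\rangle,\quad\langle D_i,V_l\rangle\qquad\text{for each edge $il$ with $i\in T$, $l\in K$,}$$

and of

$$\langle D_i,D_j\rangle,\quad\langle D_j,W_i\rangle-\langle D_i,W_j\rangle\qquad\text{for each edge $ij$ in $T$ with $j<i$.}$$

Substitute $D_i=\tau^{i-m-1}z_i$ and clear denominators. Writing $\kappa$ for the various prescribed constants, we obtain

$$
\begin{aligned}
\langle z_i,U_l\rangle&=\tau^{m+1-i}\kappa, &\qquad \langle z_i,V_l\rangle&=\tau^{m+1-i}\kappa,\\
\langle z_i,z_j\rangle&=\tau^{2m+2-i-j}\kappa, &\qquad \langle z_j,W_i\rangle&=\tau^{i-j}\langle z_i,W_j\rangle+\tau^{m+1-j}\kappa.
\end{aligned}\tag{5}
$$

This system is polynomial in $(z,\tau)$. At $\tau=0$, every right-hand side vanishes and $z^*$ is a solution.

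Assign the first three types of equations to $i$, and the fourth type to $j$. At $\tau=0$, the equations assigned to a word $i$ involve only $z_1,\dots,z_i$. At $z^*$, their derivatives with respect to $z_i$ are the vectors in $\mathcal N_i$. The Jacobian in $z$ is thus block triangular, with diagonal blocks of full row rank, so it has full row rank.

By the implicit function theorem, (5) has a real solution for all small $\tau$. Any small $\tau\ne0$ gives the required $D_T$. ∎

*Proof of Theorem 2(b).* Since $\mathcal L\ge\mathcal L_K$, we have $F(W)\ge F_K(W_K)$.

Conversely, choose a sequence of parameters on $K$ with $U_K+V_K\to W_K$ and $\mathcal L_K\to F_K(W_K)$. Perturb each $(W_T,U_K,V_K)$ off the zero set in part (a), by an amount that tends to zero and preserves both limits. Part (a) extends each point to parameters with $\mathcal L=\mathcal L_K$. Hence $F(W)\le F_K(W_K)$.

In Definition 1, $W_T$ now appears only in the penalty, so every output has $W_T=P_T$. ∎

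## C. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* In a uniformly random ordering, $\deg^-(i)$ is uniform on $\{0,\dots,\deg(i)\}$. If $\deg(i)\ge r+3$, then

$$\mathbb E\min\{r,\deg^-(i)\}=r-\frac{r(r+1)}{2(\deg(i)+1)}\ge r-\frac{r(r+1)}{2(r+4)}.$$

For $r\ge9$, this exceeds $(r+2)/2$, which proves the claim about minimum degree.

Fix an ordering that attains $h=h(G)$. For each $i$, select $\min\{r,\deg^-(i)\}$ edges to earlier words, and call the resulting set $E_0$. Suppose that a linear system has one equation for each $ij\in E_0$, where $j$ precedes $i$, and that this equation involves only the variables of $i$ and $j$. Suppose also that its coefficient on a vector variable of $i$ is the $j$th member of a fixed family in general position in $\mathbb R^r$. By block triangularity, the system has rank $h$. We call this the *rank observation*.

(a) The entries of $W$, together with $M_{ij}$ and $M_{ji}$ for $ij\in E_0$, are $dr+2h$ polynomials in $2dr+2d$ variables. Since $2h>d(r+2)$, they satisfy a nonzero polynomial relation $R$. If $F(P)=0$, continuity gives $R(P,Y)=0$.

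Apply the rank observation once to $U^*$ and once to $V^*$, with the equations grouped by their later endpoint. It shows that the map $(P,U^*,V^*)\mapsto(P,(Y_{ij},Y_{ji})_{ij\in E_0})$ has a surjective derivative at some point. Its image therefore contains an open set, and its composition with $R$ is a nonzero polynomial.

Thus $F(P)>0$ almost everywhere. Since $F(U^*+V^*)=0$, the matrix $P$ is not an output when $\lambda$ is small.

(b) In an exact fit with $W=P$, we have $M_{ij}=M_{ji}$ on $E_0$. By (2), this reads

$$\langle D_i,P_j\rangle-\langle D_j,P_i\rangle+(b_i-c_i)-(b_j-c_j)=0.$$

By the rank observation, the solutions $(D,b,c)$ form a linear space of dimension $d(r+2)-h<h$. The $h$ polynomials $M_{ij}$, $ij\in E_0$, therefore satisfy a nonzero relation on this space.

By the rank observation again, the image of $U^*\mapsto(\langle U_i^*,U_j^*\rangle)_{ij\in E_0}$ contains an open set. So for almost every $U^*$, the relation fails, and there is no exact fit with $W=P$.

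Let $\mu$ be the infimum of $\mathcal L$ subject to $W=P$. A global minimizer of (1) with $W=P$ would attain $\mu$, which forces $\mu>0$. But the point $U=V=U^*$ with zero biases has objective $O(\lambda)$, and this is less than $\mu$ for small $\lambda$. ∎

*Proof of Theorem 4.* By the last paragraph, it suffices to exclude an exact fit with $W=P$. Suppose that one exists, and restrict all matrices to the $r+3$ words. Then

$$M=U^*U^{*T}+\operatorname{diag}(\nu)$$

for some vector $\nu$. In particular, $M$ is symmetric. With $\xi=b-c$, equation (2) gives

$$DP^T-PD^T+\xi\mathbf 1^T-\mathbf 1\xi^T=0.$$

Call $\alpha$ a *dependency* if $\alpha^TP=0$ and $\alpha^T\mathbf 1=0$. Multiply the last display on the left by a dependency. Since $[P,\mathbf 1]$ has full column rank, we get $\alpha^TD=0$. Hence $\alpha^TU=0$, and

$$\alpha^TM=(\alpha^Tb)\mathbf 1^T. \tag{6}$$

First take a nonzero dependency with $\alpha_1=0$. Its other entries are all nonzero, by affine independence. Since $\alpha^TU^*=0$, equation (6) gives $\alpha_i\nu_i=\alpha^Tb$ for every $i$. The case $i=1$ shows that $\alpha^Tb=0$, so $\nu_i=0$ for $i\ne1$.

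Next take a dependency with $\alpha_1=1$, which exists because the other words affinely span $\mathbb R^r$. Now $\alpha^TU^*=\delta$. By (6), $\langle\delta,P_i\rangle/2=\alpha^Tb$ for all $i\ne1$. A linear function that is constant on an affinely spanning set is zero. Thus $\delta=0$, a contradiction. ∎

## D. Proof of Corollary 1

Each degree is binomial with mean $n_g/d$. Since $\log d=o(r)$, Chernoff and union bounds show the following with probability tending to one. If $n_g\ge(1+\epsilon)dr$, all degrees are at least $r+3$, and Theorem 3 applies. If $n_g\le(1-\epsilon)dr$, all degrees are at most $r-1$.

In the second case, it remains to exclude $K_{m,n}$ with $2\le m\le n$ and $m+n=r+1$. We have $dp\le2r$, $n\ge r/2$, and eventually $p\le1/(4e^3)$. The expected number of copies is at most

$$d^m\left(\frac{edp^m}{n}\right)^n\le d^m(4ep^{m-1})^n\le d^me^{-mn}\le(de^{-r/2})^m.$$

The sum over $m\ge2$ tends to zero. Hence $\beta([d])\le r$ with probability tending to one, and Theorem 2 applies. ∎

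## E. Proof of Theorem 5

Restrict all matrices to $S$. In the weighted seminorm that defines the loss, $\Psi(\Gamma)$ is the squared distance from $Y-\Gamma/4$ to the convex cone

$$\{-N+a\mathbf 1^T+\mathbf 1a^T:N\succeq0,\ a\in\mathbb R^S\}.$$

It is therefore convex and continuous. It is nonincreasing because enlarging $\Gamma$ enlarges the feasible set.

For symmetric counts, replacing $M$ by its symmetric part cannot increase the loss. By (2), that part is

$$\tfrac14WW^T-DD^T+a\mathbf 1^T+\mathbf 1a^T,\qquad a=(b+c)/2.$$

Hence $\mathcal L_S(\theta)\ge\Psi(WW^T)$, and continuity gives $F_S(W)\ge\Psi(WW^T)$.

For the reverse inequality, suppose first that $\Gamma=WW^T$ is invertible. Given $B\preceq\Gamma/4$ and $a$, let $N=\Gamma/4-B$. Take the matrix geometric mean

$$Z=\Gamma^{1/2}(\Gamma^{-1/2}N\Gamma^{-1/2})^{1/2}\Gamma^{1/2},$$

and set $D=Z\Gamma^{-1}W$. Then $DW^T=Z$ is symmetric, and $DD^T=Z\Gamma^{-1}Z=N$. By (2), $UV^T=B$. Taking $b=c=a$ yields $F_S(W)\le\Psi(WW^T)$.

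Since $|S|\le r$, matrices of full row rank are dense. Lower semicontinuity of $F_S$ and continuity of $\Psi$ extend the inequality to every $W$.

For two words, the feasible fitted matrices are exactly the symmetric $M$ with $M_{11}+M_{22}-2M_{12}\le\|W_1-W_2\|^2/4$. Weighted projection onto this half-space gives (3). ∎

## F. A Useful Lemma

**Lemma 3.** *Let $1\le\beta\le m$. Every $(m-\beta)$-connected graph on $m$ vertices admits an assignment of vectors in general position in $\mathbb R^\beta$ such that distinct nonadjacent vertices receive orthogonal vectors.*

*Proof.* This is the theorem of Lovász, Saks & Schrijver (1989, with the 2000 correction). Another proof is given by Gortler & Theran (2023, Theorem 1.1). ∎
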